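\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\gl}{\mathcal{G}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complexity of Iterative Surrogate Model Optimization:\\
Sharp doubly exponential convergence and polynomial dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

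\begin{abstract}
We analyze the \emph{iterative surrogate model optimization} (ISMO) algorithm of Lye, Mishra, Ray and Chandrashekar, which repeatedly retrains a neural network on its own minimizers. Its original exponential error bound needs exponentially many samples in the dimension $d$, and assumes that successive minimizers approach each other geometrically. We remove this assumption and all conditions on the initial sample and the batch size, without changing the algorithm. With one more bounded derivative, and training errors proportional to the target accuracy $\epsilon$, we show that at most $K_0+\log\log(1/\epsilon)/\log\tau_d$ iterations miss this accuracy, where $\tau_d^{d+1}=\tau_d^d+1$. The order $\tau_d$ is exact. Under an analyticity bound, which networks with suitable entire activations and bounded weights satisfy at every width, $K_0$ is polynomial in $d$ for a fixed conditioning constant. Explicit examples show that each gain fails without the corresponding extra regularity.
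\end{abstract}

\section{Introduction}
Optimal design, control and parameter identification for PDEs lead to problems of the form
\begin{equation}\label{eq:opt}
{\rm Find}\quad \bar y={\rm arg}\min_{y\in Y}\gl(y),\qquad \gl(y)=G(\map(y)),
\end{equation}
with a set $Y\subset\R^d$ of parameters, an \emph{observable} $\map$ of the PDE solution and an explicit function $G$. Each evaluation of $\gl$ and $\nabla\gl$ requires a forward and an adjoint solve. The number of evaluations is therefore the natural measure of cost.

Lye, Mishra, Ray and Chandrashekar \cite{ISMO} proposed a simple way of saving evaluations. Their ISMO algorithm trains a neural network surrogate for $\map$, minimizes the surrogate cost, adds a batch of $\Delta N$ computed minimizers to the training set, and repeats. Their main result \cite[Lemma 4.3]{ISMO} bounds the error of the minimizers $\bar y^k_j$ at step $k$ by
\begin{equation}\label{eq:old}
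|\bar y-\bar y^k_j|\le \cost^k\sigma_0\,(\Delta N)^{-k/d},
\end{equation}
with a problem dependent constant $\cost$ and some $\sigma_0<1$. This result has three limitations. It needs a space filling initial sample of at least $(\cost/\sigma_0)^d$ points (hypothesis H5 there). The bound decays only if $\Delta N>\cost^d$. Most importantly, it assumes that every new minimizer lies within a prescribed, geometrically shrinking distance of the previous batch (hypothesis H7). Thus the iterates are assumed to settle at an exponential rate.

The other guarantees for adaptive surrogates known to us rely on a mechanism that controls the samples. Trust regions provide one \cite{ADLT}, and have recently been combined with certified neural surrogates to prove convergence to criticality \cite{HH}. Branch and bound with Gaussian processes yields exponential-type rates \cite{FSZ}. Superlinear rates are classical for particular local models. The $d$-dimensional secant method has order $\tau_d$, the positive root of
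\begin{equation}\label{eq:tau}
\tau^d(\tau-1)=1,\qquad \log\tau_d\sim\frac{\log d}{d}\quad(d\to\infty),
\end{equation}
provided that its iterates stay in general position \cite{OR}. Griewank, Schlenkrich and Walther \cite{GSW} obtained this order without an independence assumption, for a specific rank one update. ISMO has no safeguard, no control of the sample geometry and no update formula. Its successive networks need have nothing in common except that they fit the data.

The first aim of this article is to show that fitting the data is enough. Under the regularity assumed in \cite{ISMO}, we prove exponential convergence without H5 and H7, for any initial sample and any batch size (Theorem \ref{thm:lip}).

The second and main aim is to improve the dependence on both the accuracy and the dimension (Theorem \ref{thm:main}). If third derivatives are bounded, then at most
\[
K_0+\frac{\log\log(1/\epsilon)}{\log\tau_d}
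\]
adequately trained steps produce an error above $\epsilon$, with $K_0$ independent of $\epsilon$. So the secant order is attained, globally, by \emph{every} uniformly smooth sequence of surrogates that fits the data. Under an analyticity bound with relative size $\kappa$, we obtain $K_0=O_\kappa(d^{\lceil\log_2\kappa\rceil+5}\log 2d)$. For activations such as GELU or sine, the network's share of this bound follows from norm bounds on its weight matrices. We also prove that the coefficient $1/\log\tau_d$ is exact for bounded third derivatives, that derivative bounds alone force $K_0\ge2^d$, and that an exponent of order $\log\kappa$ is necessary.

Section \ref{sec:2} fixes the setting. Sections \ref{sec:3} and \ref{sec:4} contain the two convergence theorems, and section \ref{sec:5} gives the lower bounds.

\section{Preliminaries}\label{sec:2}
\subsection{The optimization problem and its surrogates}
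We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the induced operator norms. The set $Y$ is compact and convex with nonempty interior, and is scaled so that ${\rm diam}\,Y\le1$. A neural network of depth $Q$ is a map
\begin{equation}\label{eq:net}
\map_\theta=C_Q\circ\sigma\circ C_{Q-1}\circ\dots\circ\sigma\circ C_1,\qquad C_l(x)=W_lx+b_l,
\end{equation}
where the activation $\sigma$ acts componentwise. All cost functions below are continuously differentiable.

\subsection{The ISMO algorithm}
\begin{algorithm}[ISMO \cite{ISMO}]\label{alg}\leavevmode
\begin{description}
\item[Inputs:] A finite, possibly empty, set $\train_0\subset Y$ and a batch size $\Delta N\ge1$.
\item[Goal:] Approximate the solution of \eqref{eq:opt}.
\item[Step $k\ge0$:] Train a network $\map_k^*$ on $\train_k$ and put $\gl_k^*=G(\map_k^*)$. Compute local minimizers $\bar y^k_1,\dots,\bar y^k_{\Delta N}$ of $\gl_k^*$, and add them to $\train_k$ to form $\train_{k+1}$.
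\end{description}
\end{algorithm}
As in the analysis of \cite{ISMO}, the training data include gradients. We define the error field and the training error by
\[
E_k=\nabla\gl-\nabla\gl_k^*,\qquad \er_k=\max_{y\in\train_k}|E_k(y)|,
\]
with $\er_0=0$ if $\train_0$ is empty. Under the hypotheses of \cite{ISMO}, the chain rule bounds $\er_k$ by a constant times the Lipschitz loss used there.

\subsection{Basic hypotheses}
Throughout, we assume that for some $\mu>0$,
\begin{align*}
(A1)&\quad |\nabla\gl(y)|\ge\mu|y-\bar y|\quad\text{for all }y\in Y,\\
(A2)&\quad \nabla\gl_k^*(\bar y^k_j)=0\quad\text{for all }k,j.
\end{align*}
Hypothesis $(A1)$ follows from H3 and H4 of \cite{ISMO}, and $(A2)$ is their H6. We will estimate the number of steps that fail in spite of adequate training,
\begin{equation}\label{eq:K}
K(\epsilon,\eta)=\#\Big\{k\ge0:\ \er_k\le\mu\eta\ \text{ and }\ \max_j|\bar y^k_j-\bar y|>\epsilon\Big\}.
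\end{equation}
If every network is trained to tolerance $\mu\eta$, then one of the first $K(\epsilon,\eta)+1$ batches consists entirely of $\epsilon$-accurate points.

\subsection{Chains}
Translate so that $\bar y=0$. Let $k_1<\dots<k_n$ be any steps counted in \eqref{eq:K}. From the batch of step $k_i$ choose a point $z_i$ with $r_i:=|z_i|>\epsilon$. Let $\xi_i$ be the unit vector in the direction of $\nabla\gl(z_i)$, and put $\phi_i=\mu^{-1}\ip{\xi_i}{E_{k_i}}$. Since $z_j\in\train_{k_i}$ for $j<i$, hypotheses $(A1)$ and $(A2)$ give
\begin{equation}\label{eq:chain}
\epsilon<r_i\le1,\qquad \phi_i(z_i)\ge r_i,\qquad |\phi_i(z_j)|\le\eta\quad(j<i).
\end{equation}
We call such a sequence a \emph{chain}. It is a variant of the eluder sequences of Russo and Van Roy \cite{RVR}, with a threshold $r_i$ that depends on the point. To bound $K(\epsilon,\eta)$, it suffices to bound the length of chains. Every subsequence of a chain is a chain. A \emph{shell} is a set $\{\rho/2<|y|\le\rho\}$ with $0<\rho\le1$.

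We will also use the following fact. If $x_1,\dots,x_n$ are vectors in a Hilbert space with Gram matrix $\Gamma$, and $f_i\ne0$ is orthogonal to $x_1,\dots,x_{i-1}$, then
\begin{equation}\label{eq:gram}
\det\Gamma=\prod_{i=1}^n h_i^2,\qquad h_i:={\rm dist}\big(x_i,{\rm span}\{x_j:j<i\}\big)\ge\frac{|\ip{f_i}{x_i}|}{|f_i|}.
\end{equation}

\section{ISMO with Lipschitz gradients}\label{sec:3}
We first assume only that, for some $\kappa\ge1$,
\[
(A3)\quad |E_k(y)-E_k(y')|\le\mu\kappa|y-y'|\quad\text{for all }k\text{ and }y,y'\in Y.
\]
This follows from the $W^{2,\infty}$ bounds on $G$, $\map$ and $\map^*_k$ in \cite{ISMO}. The argument is a packing of dyadic layers, as in Lipschitz optimization; see \cite{BCDG} and references therein.

\begin{theorem}\label{thm:lip}
Assume $(A1)$--$(A3)$, and let $0<\epsilon<1$ and $\eta\le\epsilon/2$. Then a chain has at most $(1+8\kappa)^d$ points in any shell, and
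\[
K(\epsilon,\eta)\le(1+8\kappa)^d\,\lceil\log_2(1/\epsilon)\rceil .
\]
\end{theorem}
\begin{proof}
Let $z_j,z_i$ with $j<i$ lie in the shell of outer radius $\rho$. By \eqref{eq:chain} and $(A3)$,
\[
\kappa|z_i-z_j|\ge\phi_i(z_i)-\phi_i(z_j)\ge r_i/2>\rho/4 .
\]
The balls of radius $\rho/(8\kappa)$ around the points in this shell are therefore disjoint. They lie in a ball of radius $\rho+\rho/(8\kappa)$, so comparing volumes proves the first claim. The set $\{\epsilon<|y|\le1\}$ is covered by $\lceil\log_2(1/\epsilon)\rceil$ shells.
\end{proof}

\begin{remark}
This proof works in any norm if $\xi_i$ is taken to be a norming functional. In particular, it covers the unit cube with the maximum norm, which is the setting of \cite{ISMO}. It also shows that all computed minimizers converge to $\bar y$ whenever $\er_k\to0$.
\end{remark}

\section{ISMO with smooth surrogates}\label{sec:4}
We consider two stronger hypotheses. The first is
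\[
(A4)\quad \|DE_k(y)-DE_k(y')\|\le\mu\kappa|y-y'|\quad\text{for all }k\text{ and }y,y'\in Y.
\]
It holds, for instance, for smooth $G,\map$ and $\tanh$ networks of a given architecture with bounded weights.

For the second, consider maps $F:Y\to\R^p$ that equal their Taylor series at $\bar y=0$,
\[
F(y)=F_0+\sum_{l\ge1}F_l\,y^{\otimes l},\qquad\text{and set}\qquad [F]=\sum_{l\ge1}2^l\|F_l\|.
\]
Here $F_l=D^lF(0)/l!$ is regarded as a linear map from the Euclidean space $(\R^d)^{\otimes l}$ to $\R^p$. For example, $[\nabla(|y|^2/2)]=2$ in every dimension. The hypothesis is
\[
(A5)\quad [E_k]\le\mu\kappa\quad\text{for all }k.
\]
Since $l\le2^l$ and $l(l-1)\le2^l$, it implies $(A3)$ and $(A4)$ with the same $\kappa$. Lemma \ref{lem:net} below derives it from bounds on the weights.

For $\kappa\ge1$, define
\begin{equation}\label{eq:const}
M=\lceil(d+3)\log_2(128\kappa d)\rceil,\qquad m=\lceil\log_2\kappa\rceil+4,\qquad P=2m\binom{d+m}{m}.
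\end{equation}

\begin{theorem}\label{thm:main}
Let Algorithm \ref{alg}, with any $\train_0$ and $\Delta N$, satisfy $(A1)$ and $(A2)$. Let $0<\epsilon\le1/e$ and $\eta\le\epsilon/(512\kappa d)$.
\begin{itemize}
\item[(i)] If $(A3)$ and $(A4)$ hold, then
\begin{equation}\label{eq:main1}
K(\epsilon,\eta)\le M(1+8\kappa)^d+(2d+1)^2+\frac{\log\log(1/\epsilon)}{\log\tau_d}.
\end{equation}
\item[(ii)] If $(A5)$ holds and also $\eta\le\epsilon/(64\sqrt P)$, then
\begin{equation}\label{eq:main2}
K(\epsilon,\eta)\le MP+(2d+1)^2+\frac{\log\log(1/\epsilon)}{\log\tau_d}.
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Analysis away from the minimizer}
Under $(A5)$ we replace packing by a comparison between a Gram determinant and a low rank approximation. This technique comes from the analysis of greedy reduced basis methods by DeVore, Petrova and Wojtaszczyk \cite{DPW}.

\begin{lemma}\label{lem:shell}
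If $(A5)$ holds and $\eta\le\epsilon/(64\sqrt P)$, then a chain has at most $P$ points in any shell.
\end{lemma}
\begin{proof}
Suppose that $z_0,\dots,z_P$ is a chain in the shell of outer radius $\rho$, so that $\epsilon<\rho\le1$. In the Hilbert space $\bigoplus_{l\ge1}(\R^d)^{\otimes l}$, put $\psi(y)=(\kappa2^{-l}y^{\otimes l})_{l\ge1}$. By $(A5)$, we can write $\phi_i(y)=\phi_i(0)+\ip{a_i}{\psi(y)}$ with $|a_i|\le1$. With the standard basis $\e_j$ of $\R^P$, define for $1\le i\le P$
\[
x_i=\Big(\psi(z_i)-\psi(z_0),\ \frac{\rho}{32}\e_i\Big),\qquad
f_i=\Big(a_i,\ -\frac{32}{\rho}\sum_{1\le j<i}\big(\phi_i(z_j)-\phi_i(z_0)\big)\e_j\Big).
\]
The second component of $f_i$ has norm at most $64\eta\sqrt P/\rho\le1$, so $|f_i|\le\sqrt2$. Moreover $\ip{f_i}{x_j}=0$ for $j<i$, and $\ip{f_i}{x_i}=\phi_i(z_i)-\phi_i(z_0)\ge\rho/2-\rho/64$. By \eqref{eq:gram}, the Gram matrix of the $x_i$ satisfies
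\begin{equation}\label{eq:low}
\det\Gamma\ge(\rho^2/16)^P .
\end{equation}

The component of $x_i$ of degree $l$ has norm at most $2\kappa2^{-l}\rho$. Hence $|x_i|^2\le2\kappa^2\rho^2$. The symmetric tensors of degrees $1,\dots,m$ form a subspace of dimension less than $\nu=\binom{d+m}{m}$. The squared distance of $x_i$ from this subspace is at most
\[
\tfrac43\kappa^24^{-m}\rho^2+\rho^2/1024\le\rho^2/128,
\]
because $4^m\ge256\kappa^2$. Recall that $P=2m\nu$. The trace bound shows that the $\nu$ largest eigenvalues of $\Gamma$ have mean at most $4m\kappa^2\rho^2$. By the Eckart--Young theorem, the other $P-\nu$ eigenvalues have sum at most $P\rho^2/128$, and so mean at most $\rho^2/64$. Applying the AM--GM inequality to both groups and using \eqref{eq:low}, we find
\[
16^{-P}\le(4m\kappa^2)^\nu\,64^{-(P-\nu)}.
\]
Taking $\nu$-th roots gives $4^{2m}\le256m\kappa^2\le m4^m$, which is false.
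\end{proof}

\subsection{Analysis near the minimizer}
Near the minimizer, we will replace each $\phi_i$ by its linearization. An \emph{affine chain with tolerances} $\delta_j>0$ consists of nonzero points $z_1,\dots,z_n\in\R^d$, with norms $r_j$, and affine functions $\ell_1,\dots,\ell_n$ such that
\begin{equation}\label{eq:aff}
|\nabla\ell_i|\le\kappa,\qquad \ell_i(z_i)\ge r_i/2,\qquad |\ell_i(z_j)|\le\delta_j\quad(j<i).
\end{equation}
This property also passes to subsequences. The next lemma takes the place of a general position assumption. It does not require the $r_j$ to be monotone.

\begin{lemma}\label{lem:det}
For every affine chain there is a set $J\subset\{1,\dots,n\}$ with $\#J\ge n-d-1$ and
\[
\min_j r_j\le4^n(2\kappa)^d\,r_1\prod_{j\in J}\frac{\sqrt n\,\delta_j}{r_j}.
\]
\end{lemma}
\begin{proof}
For $T>0$, consider the following vectors in $\R\times\R^d\times\R^n$:
\[
x_i=\big(T,\ \kappa z_i,\ \sqrt n\,\delta_i\e_i\big),\qquad
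f_i=\Big(\frac{\ell_i(0)}{T},\ \frac{\nabla\ell_i}{\kappa},\ -\sum_{j<i}\frac{\ell_i(z_j)}{\sqrt n\,\delta_j}\e_j\Big).
\]
We have $\ip{f_i}{x_j}=0$ for $j<i$ and $\ip{f_i}{x_i}\ge r_i/2$. For large $T$ we also have $|f_i|^2\le2$. Since $|x_1|\ge T$, \eqref{eq:gram} gives
\[
\det\Gamma\ge T^2\prod_{i=2}^n\frac{r_i^2}{8}.
\]
On the other hand, $\Gamma={\rm diag}(n\delta_j^2)+\Gamma'$, where $\Gamma'$ is the Gram matrix of the vectors $(T,\kappa z_j)\in\R^{d+1}$. Expansion in principal minors yields
\[
\det\Gamma=\sum_{\#I\le d+1}\det\Gamma'_I\prod_{j\notin I}n\delta_j^2 .
\]
For $I\neq\emptyset$, let $i\in I$ minimize $r_i$. Subtract $(T,\kappa z_i)$ from the other vectors indexed by $I$. Hadamard's inequality then gives
\[
\det\Gamma'_I\le(T^2+\kappa^2r_i^2)\prod_{j\in I\setminus\{i\}}(2\kappa r_j)^2 .
\]
Divide by $T^2$ and let $T\to\infty$. The term $I=\emptyset$ disappears, and fewer than $2^n$ terms remain. Hence, for some nonempty $I$ with $\#I\le d+1$ and some $i\in I$,
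\[
\prod_{j=2}^nr_j\le4^n(2\kappa)^d\prod_{j\in I\setminus\{i\}}r_j\prod_{j\notin I}\sqrt n\,\delta_j .
\]
Multiply by $r_1r_i/\prod_{j=1}^nr_j$ and let $J$ be the complement of $I$.
\end{proof}

We apply this lemma in two regimes. In the first, the linearization error dominates the training error.

\begin{lemma}\label{lem:quad}
Let an affine chain of length $n\ge1$ satisfy $\epsilon<r_j\le2^{-M}$ and $\delta_j=\kappa r_j^2$. Then $\tau_d^n\le\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_d$. Let $s_1\ge\dots\ge s_n$ be the $r_j$ in decreasing order, and set
\[
b_j=\log\frac1{\kappa s_j},\qquad g(p)=p\log(8\kappa\sqrt p),\qquad h(p)=\log\big(16\kappa(p+d+1)\big).
\]
For $d+2\le p\le n$, apply Lemma \ref{lem:det} to the $p$ points of largest norm, kept in their original order. As $\kappa s_j\le1$, we obtain $s_p\le(8\kappa\sqrt p)^ps_1\prod_{j=1}^{p-d-1}\kappa s_j$, that is,
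\begin{equation}\label{eq:rec}
b_p\ge b_1-g(p)+\sum_{j=1}^{p-d-1}b_j .
\end{equation}

We need two elementary estimates. First, $(1+\frac1{2d})^d\frac1{2d}<1$, so $\tau-1\ge\frac1{2d}$ and $\tau^{d+1}=1+\frac1{\tau-1}\le2d+1$. By the choice of $M$,
\begin{equation}\label{eq:start}
\begin{aligned}
\tau^{d+1}+(g+h)(d+1)&\le(d+1)\log\big(8e^2\kappa\sqrt{d+1}\big)+\log\big(32\kappa(d+1)\big)\\
&\le(d+2)\log(128\kappa d)\le b_1 .
\end{aligned}
\end{equation}
Second, for $q\ge d+2$, the mean value theorem gives
\begin{equation}\label{eq:inc}
(g+h)(q)-(g+h)(q-1)\le\log(8\kappa\sqrt q)+\tfrac34\le\log(16\kappa q)=h(q-d-1).
\end{equation}

We now prove by induction that $b_p\ge\tau^p+h(p)$. For $p\le d+1$, this follows from $b_p\ge b_1$ and \eqref{eq:start}. Let $p\ge d+2$. By \eqref{eq:tau}, $\sum_{j=1}^{p-d-1}\tau^j=\tau^p-\tau^{d+1}$. Insert the induction hypothesis in \eqref{eq:rec}, and sum \eqref{eq:inc} over $d+2\le q\le p$. Together with \eqref{eq:start}, this gives
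\[
b_p\ge b_1-g(p)+\tau^p-\tau^{d+1}+(g+h)(p)-(g+h)(d+1)\ge\tau^p+h(p).
\]
Thus $\tau^n\le b_n\le\log(1/\epsilon)$.
\end{proof}

In the second regime the training error dominates. The length is then bounded independently of $\epsilon$. This is why training errors of order $\epsilon$, rather than $\epsilon^2$, suffice.

\begin{lemma}\label{lem:lin}
An affine chain with $r_j>\epsilon$ and $\delta_j=\epsilon/(256\kappa d)$ has length at most $(2d+1)^2$.
\end{lemma}
\begin{proof}
Put $\Lambda=16\kappa d$. Cut the chain into consecutive blocks, and call the first point of a block its leader. A new block begins at the first point whose norm is at most $1/\Lambda$ times that of the current leader.

Suppose that a block has at least $2d+2$ points, and apply Lemma \ref{lem:det} to its first $2d+2$ points. Each factor in the product is at most $1/(128\kappa)$, because $\sqrt{2d+2}\le2d$. Hence
\[
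1\le\Lambda\,16^{d+1}(2\kappa)^d(128\kappa)^{-(d+1)}=8d\,4^{-(d+1)}<1 .
\]
So each block has at most $2d+1$ points.

Suppose next that there are $2d+2$ successive leaders $w_1,\dots,w_{2d+2}$. Let $\lambda_i$ be the affine function attached to $w_i$, scaled so that $\lambda_i(w_i)=1$. By \eqref{eq:aff},
\[
|\nabla\lambda_i|\le2\kappa/|w_i|,\qquad |\lambda_i(w_j)|\le1/(128d)\quad(j<i).
\]
The matrix
\[
X_{ij}=\ip{\nabla\lambda_{2i}}{w_{2j}-w_{2j-1}}=\lambda_{2i}(w_{2j})-\lambda_{2i}(w_{2j-1}),\qquad1\le i,j\le d+1,
\]
has rank at most $d$. However, $X_{ii}\ge127/128$, and $|X_{ij}|\le1/(64d)$ for $j<i$. For $j>i$ we have $|X_{ij}|\le4\kappa|w_{2i+1}|/|w_{2i}|\le1/(4d)$. Thus $X$ is strictly diagonally dominant and invertible, a contradiction. So there are at most $2d+1$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take any chain. Its points with $r_i>2^{-M}$ lie in $M$ shells. There are at most $M(1+8\kappa)^d$ of them by Theorem \ref{thm:lip}, and in case (ii) at most $MP$ by Lemma \ref{lem:shell}.

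For the remaining points, let $\ell_i$ be the first order Taylor polynomial of $\phi_i$ at $0$. In both cases $(A3)$ and $(A4)$ hold, so $|\nabla\ell_i|\le\kappa$ and $|\phi_i(y)-\ell_i(y)|\le\kappa|y|^2/2$. Since $\kappa r_i\le1$, \eqref{eq:chain} gives
\[
\ell_i(z_i)\ge r_i/2,\qquad|\ell_i(z_j)|\le\eta+\kappa r_j^2/2\le\max\{2\eta,\kappa r_j^2\}\quad(j<i).
\]
The points with $\kappa r_j^2\ge2\eta$ form an affine chain as in Lemma \ref{lem:quad}, so there are at most $\log\log(1/\epsilon)/\log\tau_d$ of them. The others form an affine chain as in Lemma \ref{lem:lin}, because $2\eta\le\epsilon/(256\kappa d)$. Adding the three counts proves \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\subsection{Neural networks with bounded weights}
We now verify $(A5)$ for networks. Power series embeddings of norm constrained networks were used in learning theory in \cite{ZLJ,VSS}. Here we need a version for gradients that allows curvature of order one in all $d$ directions, so the output weights may only be bounded entrywise.

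We require that the activation satisfy
\begin{equation}\label{eq:act}
\hat\sigma(t):=\sum_{j\ge1}\frac{\|\sigma^{(j)}\|_{L^\infty(\R)}}{j!}\,t^j<\infty\quad\text{for all }t>0 .
\end{equation}
This holds for the sine, the error function, the Gaussian and GELU, whose $j$-th derivatives are bounded by $C^j\sqrt{j!}$. Let $\|W\|_1$ denote the largest absolute column sum of $W$. For a single row, this is the largest absolute entry.

\begin{lemma}\label{lem:net}
Let $\map_\theta$ be a network \eqref{eq:net} with \eqref{eq:act}, such that $\|W_l\|\le B$ for $l<Q$ and $\|W_l\|_1\le B$ for $l>1$. Suppose that either
\begin{itemize}
\item[(a)] the output is scalar and $G(x)=x$, or
\item[(b)] $G(x)=\frac12|x-\bar\map|^2$ for a target vector $\bar\map$, with $\|W_Q\|\le B$ and $|\map_\theta(\bar y)-\bar\map|_\infty\le B$.
\end{itemize}
Then $[\nabla (G\circ\map_\theta)]\le C(B,Q,\sigma)$, independently of $d$, the widths and the biases.
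\end{lemma}
\begin{proof}
Put $\|F\|_*=|F_0|_\infty+[F]$ and let $\odot$ denote the componentwise product. The linear map $u\otimes v\mapsto u\odot v$ has norm one, and $u\mapsto F_0\odot u$ has norm $|F_0|_\infty$. Operator norms multiply under tensor products and do not increase under symmetrization. Multiplying series, we get $\|F\odot H\|_*\le\|F\|_*\|H\|_*$. The expansion
\[
\sigma(F)=\sum_{j\ge0}\frac1{j!}\sigma^{(j)}(F_0)\odot(F-F_0)^{\odot j}
\]
and its analogue for $\sigma'$ then give $[\sigma(F)]\le\hat\sigma([F])$ and $\|\sigma'(F)\|_*\le\hat\sigma'([F])$.

Let $F^1=C_1$ and $F^{l+1}=C_{l+1}\circ\sigma(F^l)$. Then $[F^1]\le2B$, and $[F^{l+1}]\le B\hat\sigma([F^l])$ whenever $\|W_{l+1}\|\le B$. This bounds $[F^l]$ for $l<Q$, and also for $l=Q$ in case (b). Backpropagation reads
\[
\nabla(G\circ\map_\theta)=W_1^\top H^1,\qquad H^l=\sigma'(F^l)\odot W_{l+1}^\top H^{l+1},
\]
with $H^Q=1$ in case (a) and $H^Q=F^Q-\bar\map$ in case (b). In both cases $\|H^Q\|_*$ is bounded. We have $\|W_{l+1}^\top H^{l+1}\|_*\le B\|H^{l+1}\|_*$. Indeed, the column sums control the constant term, and the spectral norm controls the other terms, which are absent for $H^Q=1$. Hence $\|H^l\|_*\le B\hat\sigma'([F^l])\|H^{l+1}\|_*$. Finally, $[W_1^\top H^1]\le B\|H^1\|_*$.
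\end{proof}

For such networks, $(A5)$ holds with $\kappa=([\nabla\gl]+C(B,Q,\sigma))/\mu$. This constant can be independent of $d$. For instance, if $U$ is an orthogonal matrix, then $\gl(y)=-\sum_i\cos\big((U(y-\bar y))_i\big)$ is itself a sine network with $B=1$. It has $\mu=\sin1$ and $[\nabla\gl]\le\sinh2$.

\subsection{Discussion of the hypotheses}
\begin{itemize}
\item As in \cite{ISMO}, we do not prove that training reaches a given tolerance within a given norm bound. The quantity $K$ counts only the steps at which the tolerance is reached. Both $\er_k$ and the weight norms can be monitored during a run.
\item Hypotheses $(A4)$ and $(A5)$ are not scale invariant. Statements for fixed $\kappa$ refer to the normalization ${\rm diam}\,Y\le1$, so a unit cube must first be shrunk by $\sqrt d$. The exponential lower bounds of section \ref{sec:5} hold in this same normalization.
\item Convexity is not needed to locate critical points. If $\gl\in C^2$ has $p\ge1$ critical points in $Y$, all nondegenerate, then $|\nabla\gl(y)|$ is at least some $\mu>0$ times the distance from $y$ to the nearest one. Sort the failed minimizers by their nearest critical point. Our bounds then hold for the distance to the critical set, multiplied by $p$. For \eqref{eq:main2}, $(A5)$ is required at each critical point.
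\end{itemize}

\subsection{Comparison with the original estimate}
The normalization in \cite{ISMO} makes $\nabla\gl$ Lipschitz with constant $4/27$, while $\cost$ is at least $4/9$ times the Lipschitz constant of its inverse. Hence $\cost\ge3$. Since $x/\log x\ge e$ for $x>1$, certifying an accuracy $\epsilon<\sigma_0$ by \eqref{eq:old} takes at least
\[
(\cost/\sigma_0)^d+e\,d\,\cost^d\log(\sigma_0/\epsilon)
\]
samples, whatever the batch size, and it requires H7. Now take $\train_0=\emptyset$ and $\Delta N=1$, and train each network to the tolerance in Theorem \ref{thm:main}. Under $(A5)$, accuracy $\epsilon$ is reached within
\[
O_\kappa\big(d^{\lceil\log_2\kappa\rceil+5}\log2d\big)+\frac{\log\log(1/\epsilon)}{\log\tau_d}
\]
samples. If the gradient data are fitted exactly, and $K_0$ is the sum of the first two terms in \eqref{eq:main1} or \eqref{eq:main2}, the theorem gives the error bound
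\[
\min_{0\le k\le K_0+n}\ \max_j|\bar y-\bar y^k_j|\le\exp(-\tau_d^{\,n})\qquad\text{for all }n\ge0 .
\]

\section{Worst case examples}\label{sec:5}
In this section $Y=\{|y|\le1/2\}$, $G(x)=x$ and $\gl(y)=|y|^2/2$, so that $\mu=1$. An \emph{exact run} is an execution of Algorithm \ref{alg} in which each surrogate matches the values and gradients of $\gl$ on $\train_k$, and each batch consists of copies of one nondegenerate global minimizer of the surrogate, satisfying $(A2)$. Unless stated otherwise, $\train_0=\emptyset$.

Fix a smooth cutoff $\chi(y)=\chi_0(|y|^2)$ with values in $[0,1]$, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. Its first three derivatives, as multilinear forms, are bounded independently of $d$.

\begin{remark}\label{rem:real}
The surrogates in Lemmas \ref{lem:exA} and \ref{lem:exB} can be taken to be networks with one hidden layer and any smooth nonpolynomial activation. Such networks form a linear space that approximates smooth functions arbitrarily well in $C^3(Y)$ \cite[Theorem 4.1]{Pin}. A dense linear subspace meets every closed affine subspace of finite codimension in a dense set. We may therefore approximate each surrogate while keeping its values and gradients on the finite set $\train_{k+1}$. A unique nondegenerate global minimizer is preserved if the approximation is close enough.
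\end{remark}

\subsection{The role of regularity}
\begin{lemma}\label{lem:exA}
There is an absolute constant $\kappa$ such that, for every $d$,
\begin{itemize}
\item[(i)] some exact run satisfies $(A3)$ and $K(\epsilon,0)\ge2^d(\log_4(1/\epsilon)-1)$ for all $\epsilon>0$;
\item[(ii)] some exact run satisfies $(A3)$, $(A4)$ and $K(1/5,0)\ge2^d$.
\end{itemize}
\end{lemma}
\begin{proof}
For $l\ge0$, put $\rho_l=4^{-l}/2$ and let $Z_l$ be a maximal $\rho_l/4$-separated subset of $\{\rho_l/2\le|y|\le\rho_l\}$. Comparing volumes gives $\#Z_l\ge4^d-2^d\ge2^d$. Each $z\in Z_l$ is at distance at least $\rho_l/4$ from $0$ and from all other points of $\bigcup_iZ_i$. With $\chi_z(y)=\chi(4(y-z)/\rho_l)$, define
\[
\gl_z(y)=(1-\chi_z(y))\,\gl(y)+\chi_z(y)\big(\tfrac12|y-z|^2-\rho_l^2\big).
\]
This function has the unique, nondegenerate global minimizer $z$, and it equals $\gl$ near all the other points. The difference $\gl_z-\gl$ is $\chi_z$ times an affine function, which has size $O(\rho_l^2)$ on the support of $\chi_z$ and slope $O(\rho_l)$. So the second derivatives of the difference are $O(1)$ and its third derivatives are $O(1/\rho_l)$, with absolute constants.

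For (i), use the surrogates $\gl_z$ with $z$ running through $Z_0,Z_1,\dots$ in turn. The points of $Z_l$ have norm at least $4^{-l-1}$. For (ii), run through $Z_0$ and use $\gl$ itself afterwards.
\end{proof}

In these runs, any number of steps with the surrogate $\gl$ may be inserted first. An error of $1/4$ can therefore occur arbitrarily late. This is why our theorems count failed steps: under our hypotheses, no uniform rate holds for every individual iterate.

\subsection{The exact order}
\begin{lemma}\label{lem:exB}
For every $d$ there is an exact run, with $\#\train_0=d+2$ and strongly convex surrogates, that satisfies $(A3)$ and $(A4)$ with $\kappa=1$ and
\[
K(\epsilon,0)=\frac{\log\log(1/\epsilon)}{\log\tau_d}+O(1)\qquad(\epsilon\to0).
\]
\end{lemma}
\begin{proof}
The positive constants $c,C$ below depend only on $d$. Define unit vectors
\[
v_1=\e_1,\quad v_i=\frac{\e_{i-1}+\e_i}{\sqrt2}\ \ (2\le i\le d),\quad v_{d+1}=\e_d,\quad v_{d+2}=\frac1{\sqrt d}\sum_{i=1}^d(-1)^i\e_i,
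\]
and extend them with period $d+2$. This is a classical Napier cycle, known for $d=3$ as the pentagramma mirificum. One checks that $\ip{v_j}{v_k}=0$ for $2\le|j-k|\le d$ and that $\ip{v_j}{v_{j+1}}\neq0$. In particular, $v_{j+1}$ is orthogonal to $v_{j-d+1},\dots,v_{j-1}$ but not to $v_j$. Hence any $d$ consecutive vectors are independent. Fix $\theta_*>0$ such that, after changing signs and moving each vector by at most $\theta_*$, any $d$ consecutive vectors have least singular value at least $c$, and neighbours have inner product at least $c$ in modulus.

Let $r_k=a\,t^{\tau_d^k}$ for integers $k$. Here $a=a(d)$ will be large, and $t>0$ is then chosen small. By \eqref{eq:tau},
\[
\omega_k:=r_k/r_{k-1}=r_{k-d-1}/a .
\]
The $\omega_k$ decrease, and $\sum_{k\ge1}\omega_k\to0$ as $t\to0$. We define points $z_k=r_ku_k$, starting with $u_k=v_k$ for $1\le k\le d+2$. For $k>d+2$, let $p_k$ be the point of the affine hull of $z_{k-d},\dots,z_{k-1}$ nearest to $0$, and put $u_k=p_k/|p_k|$.

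We claim that $u_k$ is well defined and that $\theta_k:=\min_\pm|u_k\pm v_k|\le\theta_*$. Let $k>d+2$ and assume this for all smaller indices. Then $z_{k-d},\dots,z_{k-1}$ are linearly independent, so $p_k\neq0$ and
\begin{equation}\label{eq:plane}
\ip{u_k}{z_j}=|p_k|\le r_{k-1}\qquad(k-d\le j\le k-1).
\end{equation}
Hence $|\ip{u_k}{u_j}|\le\omega_{k-1}$ for $k-d\le j\le k-2$. The same estimate holds at all earlier indices, trivially so at the initial ones. Put $k'=k-d-2$. It follows that both $u_k$ and $u_{k'}$ have inner product at most $\omega_{k'}$ in modulus with each of the $d-1$ vectors $u_{k'+2},\dots,u_{k'+d}$. These vectors have least singular value at least $c$. Up to sign, $u_k$ and $u_{k'}$ are therefore within $C\omega_{k'}$ of the unit normal to their span. (For $d=1$ this is trivial.) Thus $\theta_k\le\theta_{k'}+C\omega_{k'}$. Iterating gives $\theta_k\le C\sum_{j\ge1}\omega_j\le\theta_*$ for small $t$, which proves the claim.

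By \eqref{eq:plane} and the claim, $|p_k|=r_{k-1}|\ip{u_k}{u_{k-1}}|\ge c\,r_{k-1}$. For $k>d+2$, consider the surrogate
\[
\gl(y)+\frac{\alpha_k}2\big(\ip{u_k}{y}-|p_k|\big)^2\chi\Big(\frac{y}{r_{k-d-1}}\Big),\qquad
\alpha_k=\frac{r_k}{|p_k|-r_k}.
\]
For small $t$ we have $0<\alpha_k\le C\omega_k=Cr_{k-d-1}/a$. The added term and its gradient vanish at $z_{k-d},\dots,z_{k-1}$ by \eqref{eq:plane}, and at all earlier points because of the cutoff. Its second derivatives are bounded by $C\alpha_k$, and its third derivatives by $C\alpha_k/r_{k-d-1}\le C/a$. For large $a$ and small $t$, both bounds are at most $1/2$. The surrogate is then strongly convex and satisfies $(A3)$ and $(A4)$ with $\kappa=1$. The cutoff equals $1$ near $z_k$, so the gradient of the surrogate at $z_k$ is
\[
r_ku_k+\alpha_k(r_k-|p_k|)u_k=0 .
\]
Starting from $\train_0=\{z_1,\dots,z_{d+2}\}$, the algorithm therefore produces $z_{d+3},z_{d+4},\dots$. Counting the indices with $a\,t^{\tau_d^k}>\epsilon$ finishes the proof.
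\end{proof}

\subsection{The exponent of the dimension}
\begin{lemma}\label{lem:exC}
There is an absolute constant $C$ such that, for $1\le q\le d$, some exact run with polynomial surrogates satisfies $(A5)$ with $\kappa=C^q$ and has $K(1/5,0)\ge\binom dq$.
\end{lemma}
\begin{proof}
For each $A\subset\{1,\dots,d\}$ with $q$ elements, put
\[
z_A=\frac1{4\sqrt q}\sum_{i\in A}\e_i,\qquad\pi_A(y)=\prod_{i\in A}(4\sqrt q\,y_i),\qquad\gl_A(y)=\tfrac12\big|y-\pi_A(y)^2z_A\big|^2 .
\]
Then $|z_A|=1/4$ and $\gl_A(z_A)=0$. This minimum is nondegenerate, since the Jacobian of $y-\pi_A(y)^2z_A$ at $z_A$ has determinant $1-2q$. For $A'\ne A$ we have $\pi_A(z_{A'})=0$, so $\gl_A$ and $\gl$ agree to first order at $z_{A'}$. The $\gl_A$, in any order and followed by $\gl$, thus form an exact run.

It remains to check $(A5)$ for $\gl-\gl_A=\pi_A^2\ip{y}{z_A}-\pi_A^4/32$. The symmetric coefficient tensor of $\pi_A$ has Euclidean norm $(4\sqrt q)^q/\sqrt{q!}\le7^q$, and this norm is submultiplicative. A homogeneous polynomial $f$ of degree $j$ with coefficient norm $\beta$ has $[\nabla f]\le j2^{j-1}\beta$. The two terms have degree at most $4q$, so $[\nabla(\gl-\gl_A)]\le C^q$.
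\end{proof}

For fixed large $\kappa$, the worst case under $(A5)$ thus grows at least like $d^{c\log\kappa}$ as $d\to\infty$. This matches \eqref{eq:main2} up to a constant factor in the exponent.

\section{Discussion}
The convergence of ISMO does not depend on any assumed closeness of successive minimizers. An inaccurate minimizer is a point where the surrogate gradient is wrong, although it was right at all earlier samples. Regularity limits how often this can happen.

With Lipschitz gradients, the worst case number of failures is exponential in $d$ and proportional to $\log(1/\epsilon)$. With Lipschitz Hessians, it is $\log\log(1/\epsilon)/\log\tau_d$ plus a term that is independent of $\epsilon$ but still exponential in $d$. Under the analyticity bound, this term is $d^{\Theta(\log\kappa)}$ for fixed large $\kappa$. By Remark \ref{rem:real}, an entire activation alone does not give this last improvement. By Lemma \ref{lem:net}, adding bounds on the weights does, which gives a reason to regularize the weights within ISMO.

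The following questions remain open.
\begin{itemize}
\item The activation $\tanh$ is covered by Theorem \ref{thm:main}(i), but it violates \eqref{eq:act}. We do not know whether a polynomial bound in $d$ holds for $\tanh$ networks with large bounded weights.
\item Our analysis, like that of \cite{ISMO}, uses gradient data. It does not cover the experiments there, which train ReLU networks on function values alone.
\item Lemma \ref{lem:exB} determines the order under $(A3)$ and $(A4)$. The exact order under $(A5)$ may be larger than $\tau_d$.
\end{itemize}

\end{document}
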